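\documentclass[11pt]{article}

\usepackage{enumerate}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}
\def\bbF{\mathbb{F}}
\def\bbR{\mathbb{R}}
\def\cR{{\cal R}}
\def\wtd{\widetilde}
\def\what{\widehat}
\newcommand\STM[2]{{\rm St}(#1,#2)}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ufd}{ufd}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\T}{T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\allowdisplaybreaks
\numberwithin{equation}{section}

\title{When Does Jacobi-Type Updating Converge for Tucker Decomposition?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

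\begin{abstract}
The higher-order orthogonal iteration (HOOI) and the alternating subspace iteration (ASI) update the $m$ factors of a Tucker decomposition one after another. Li, Wang, and Yang [arXiv:2605.17793] observed that updating all factors at once, in the manner of Jacobi, works when the tensor nearly fits the model. We ask how near the fit must be in the worst case, and what it takes to remove the restriction.

Let $r$ be the error of the initial guess and $\tau$ the distance from the tensor to those with some unfolding of less than the target rank. Jacobi-type ASI converges monotonically to a stationary point if $r^2<\frac m{3m-2}\tau^2$, and so do the subspaces of Jacobi-type HOOI if $r^2<\frac13\tau^2$. The first constant is optimal for every $m\ge2$, and the second is optimal among constants independent of $m$. If Jacobi-type ASI is shifted by $c$ times the current squared error, then its approximating tensors converge for every real or complex tensor and every initial guess when $c>\frac{m-1}{4m}$, and the iteration can cycle when $c<\frac{m-1}{4m}$. Finally, with a damping parameter $\epsilon$, a shift proportional to the optimality gap already gives monotonicity and summable KKT residuals. For complex factors every $\epsilon\in(0,1]$ works, with a constant independent of $m$, whereas for real factors the critical damping is $\frac{m-2}2$.
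\end{abstract}

\clearpage
{\scriptsize
\tableofcontents
}

\section{Introduction}\label{sec:intro}
The Tucker decomposition (TD) compresses a tensor by projecting each of its modes onto a subspace of small dimension. Let $\bbF$ be $\bbR$ or $\bbC$, let $B\in\bbF^{n_1\times\cdots\times n_m}$ with $m\ge2$, and let $1\le k_\ell\le n_\ell$. A tuple $P=(P_1,\ldots,P_m)$ of matrices
$$
P_\ell\in\STM{k_\ell}{n_\ell}:=\{Q\in\bbF^{n_\ell\times k_\ell}\,:\,Q^{\HH}Q=I\}
$$
determines a core tensor, an approximation, and an error:
\begin{equation}\label{eq:TBr}
T=B\times_1P_1^{\HH}\cdots\times_mP_m^{\HH},\quad
\what B=T\times_1P_1\cdots\times_mP_m,\quad
r=\|B-\what B\|_{\F}.
\end{equation}
Two standard methods for reducing $r$ are the higher-order orthogonal iteration (HOOI) \cite{dldv} and the alternating subspace iteration (ASI) \cite{krdl}. Both change one factor at a time. This Gauss-Seidel-type updating makes them monotone, and the convergence analyses in \cite{lwy,lwy:tbd,sbwh,xu} rest on that fact.

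In Jacobi-type updating, all $m$ new factors are computed from the same old tuple. The updates can then run in parallel, and equal factors of a symmetric tensor remain equal. However, $m$ changes that are good separately may be bad together. In their concluding remarks, Li, Wang, and Yang \cite{lwy} report that Jacobi-type updating works in experiments when $B$ nearly fits the TD model, without giving an analysis. This suggests two questions. How good must the fit be to guarantee convergence? And how little must the iteration be modified so that no fit is needed?

The fit will be measured against $\tau\ge0$, defined by
\begin{equation}\label{eq:tau}
\tau^2=\min_{1\le\ell\le m}\ \sum_{i\ge k_\ell}\sigma_i^2(B_{\ufd,\ell}),
\end{equation}
where $B_{\ufd,\ell}$ is the $\ell$th unfolding matrix. If all $k_\ell=1$, then $\tau=\|B\|_{\F}$. Our answers are as follows.
\begin{enumerate}[(1)]
\item Jacobi-type ASI is monotone and converges to a stationary point if initially $r^2<\frac m{3m-2}\tau^2$ (Theorem~\ref{thm:fit}). The subspaces of Jacobi-type HOOI do the same if initially $r^2<\frac13\tau^2$ (Theorem~\ref{thm:HOOI}). For either method, the statement is false with any constant larger than $\frac m{3m-2}$.
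\item With the shift $cr^2$, where $c>\frac{m-1}{4m}$, Jacobi-type ASI is monotone, its KKT residuals are summable, and $\what B$ converges, for every $B$ and every initial guess (Theorem~\ref{thm:shift}). No rank, gap, or isolation condition is needed. For $c<\frac{m-1}{4m}$ the iteration can cycle. Thus $c=1/4$ is the smallest value that serves all orders. For HOOI we prove that $c>2$ suffices.
\item If the ASI step is also damped by a parameter $\epsilon$, then monotonicity and summability persist with a shift proportional to $r^2-\min r^2$, which vanishes at the optimum however poor the fit (Theorem~\ref{thm:gap}). Here the two fields differ. Over $\bbC$ any $\epsilon\in(0,1]$ works, with the constant $72/\epsilon$. Over $\bbR$ a constant exists if $\epsilon>\frac{m-2}2$, and none exists if $\epsilon<\frac{m-2}2$.
\end{enumerate}

The closest earlier work that we know of is the following. Zhang and Golub \cite{zhgo} considered Jacobi-type updating for rank-one approximation. For a related matrix problem with two factors, Jacobi-type updating is analyzed in \cite{lwy:svd}, where monotonicity and convergent residual series are left open. In the symmetric rank-one case the Jacobi-type iteration is the symmetric higher-order power method, which may fail to converge \cite{kore}. Shifting is a known remedy for symmetric tensors \cite{koma,rega}, with the shift chosen to make a certain function convex. Our proofs do not use convexity. Taking the squared residual as a regularization parameter is familiar from the Levenberg--Marquardt method \cite{yafu}. Bakshi et al.\ \cite[section~4]{bblo} improve all factors of a product state (the rank-one case) simultaneously when the fidelity is high. They expand according to the number of modes that move, as we do, and the fidelity $2/3$, which corresponds to the constant $1/3$ in (1), appears in their analysis. Our contribution is the treatment of arbitrary multilinear ranks for the actual ASI and HOOI steps, the exact constants, and the result (3).

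Section~\ref{sec:prelim} collects three tools. Section~\ref{sec:TD} derives a lower bound for the objective when all factors move at once. Sections~\ref{sec:ASI} and~\ref{sec:HOOI} treat ASI and HOOI. Section~\ref{sec:egs} gives the cycles that prove the negative statements above, and section~\ref{sec:conclu} concludes.

{\bf Notation.}
We mostly follow \cite{lwy}. For matrices or tensors of equal size, $\langle Y,Z\rangle$ is the Frobenius inner product, linear in $Z$. Singular values $\sigma_i(\cdot)$ are in decreasing order, $\cR(\cdot)$ is the column space, $\Theta(\cdot,\cdot)$ is the diagonal matrix of canonical angles, and $\succeq$ is the semidefinite order. The superscript $(j)$ marks a quantity at the $j$th iterate. Within a single step we omit it and mark new quantities by $+$. Throughout,
$$
\kappa=\frac{m-1}m .
$$

\section{Preliminaries}\label{sec:prelim}
The three lemmas in this section are elementary or standard. Let $e_d(x)$ be the $d$th elementary symmetric function of $x=(x_1,\ldots,x_m)$.

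\begin{lemma}\label{lm:sym}
Let $0\le x_\ell\le s_\ell$ for all $\ell$, and let $s=\sum_\ell s_\ell$. If
\begin{equation}\label{eq:q}
\min\big\{\kappa s/2,\ s-\max\nolimits_\ell s_\ell\big\}\le q<1,
\end{equation}
then $\sum_{d\ge2}e_d(x)\le e_1(x)\,q/(1-q)$.
\end{lemma}

\begin{proof}
By Maclaurin's inequality,
$$
e_d\le\binom md\Big(\frac{e_1}m\Big)^d\le\frac{\kappa^{d-1}}{d!}\,e_1^d\le e_1\Big(\frac{\kappa s}2\Big)^{d-1}.
$$
If, say, $s_1$ is the largest $s_\ell$, then also $e_d(x)\le e_1(x)\,e_{d-1}(x_2,\ldots,x_m)\le e_1(x)(s-s_1)^{d-1}$. Hence $e_d\le e_1q^{d-1}$, and we sum over $d\ge2$.
\end{proof}

\begin{lemma}\label{lm:polar}
Let $Q\in\STM kn$, $G\in\bbF^{n\times k}$, and $W\succ0$, and let $Q^+$ be an orthonormal polar factor of $QW+G$. Then $\|Q^+-Q\|_{\F}\le2\|G\|_{\F}/\lambda_{\min}(W)$.
\end{lemma}

\begin{proof}
Put $D=Q^+-Q$. The polar factor maximizes $\RE\langle\,\cdot\,,QW+G\rangle$ over $\STM kn$, so $\RE\langle D,G\rangle\ge-\RE\langle D,QW\rangle=\frac12\tr(DWD^{\HH})\ge\frac12\lambda_{\min}(W)\|D\|_{\F}^2$.
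\end{proof}

The next lemma is the usual consequence of the \L ojasiewicz inequality; see \cite{abma}, and \cite{usch,xu} for its use with tensors.

\begin{lemma}\label{lm:loj}
Let $f$ be real analytic on a compact real analytic submanifold of a Euclidean space. If $\gamma>0$ and $f(x_{j+1})-f(x_j)\ge\gamma\|\grad f(x_j)\|^2$ for all $j$, then $\sum_j\|\grad f(x_j)\|<\infty$.
\end{lemma}

\begin{proof}
Let $f_\infty=\lim f(x_j)$ and $\eta_j=f_\infty-f(x_j)$. If some $\eta_j=0$, then the gradients vanish from that index on. Otherwise, the \L ojasiewicz gradient inequality and compactness give $\vartheta\in(0,1)$ and $C>0$ such that $|f-f_\infty|^{\vartheta}\le C\|\grad f\|$ wherever $|f-f_\infty|$ is small enough. For large $j$, concavity yields
$$
\eta_j^{1-\vartheta}-\eta_{j+1}^{1-\vartheta}\ge(1-\vartheta)\eta_j^{-\vartheta}(\eta_j-\eta_{j+1})\ge\frac{(1-\vartheta)\gamma}C\,\|\grad f(x_j)\|,
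$$
and the left-hand side telescopes.
\end{proof}

\section{Tucker Model}\label{sec:TD}
Minimizing $r$ in \eqref{eq:TBr} is the same as maximizing
$$
f(P):=\|T\|_{\F}^2=\|B\|_{\F}^2-r^2
$$
over the product of the Stiefel manifolds. We denote the maximum by $f_*$. For real $B$ it may depend on whether $\bbF=\bbR$ or $\bbF=\bbC$. Let $C_\ell$ be the $\ell$th unfolding of $B$ after multiplication by $P_i^{\HH}$ in every mode $i\ne\ell$, and put
\begin{equation}\label{eq:HLG}
H_\ell=C_\ell C_\ell^{\HH},\quad
\Lambda_\ell=P_\ell^{\HH}H_\ell P_\ell,\quad
G_\ell=H_\ell P_\ell-P_\ell\Lambda_\ell,\quad
\|G\|^2=\sum_\ell\|G_\ell\|_{\F}^2 .
\end{equation}
Then $T_{\ufd,\ell}=P_\ell^{\HH}C_\ell$, $f=\tr(\Lambda_\ell)$, and $P_\ell^{\HH}G_\ell=0$. The Riemannian gradient of $f$ is $2(G_1,\ldots,G_m)$. We call $\|G\|$ the KKT residual, and we call $P$ stationary if $\|G\|=0$.

\begin{lemma}\label{lm:core}
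For every $P$ and $\ell$, we have $\Lambda_\ell\succeq(\tau^2-r^2)I$.
\end{lemma}

\begin{proof}
Let $v$ be a unit eigenvector for $\lambda_{\min}(\Lambda_\ell)$, and remove the direction $P_\ell v$ from $\cR(P_\ell)$. The resulting approximation of $B$ has squared error $r^2+\lambda_{\min}(\Lambda_\ell)$, and its $\ell$th unfolding has rank less than $k_\ell$. By the Eckart--Young theorem this squared error is at least $\tau^2$.
\end{proof}

We now move all factors at once. Let $X=(X_1,\ldots,X_m)$, where $X_\ell\in\bbF^{n_\ell\times k_\ell}$ and $P_\ell^{\HH}X_\ell=0$. For $J\subseteq\{1,\ldots,m\}$ define two tensors:
\begin{itemize}
\item $Y_J$ is $T$ multiplied by $X_\ell$ in the modes $\ell\in J$ and by $P_\ell$ in the others;
\item $B_J$ is $B$ multiplied by $I-P_\ell P_\ell^{\HH}$ in the modes $\ell\in J$ and by $P_\ell P_\ell^{\HH}$ in the others.
\end{itemize}
Tensors with different subscripts $J$ are orthogonal, $B=\sum_JB_J$, and $B_\emptyset=Y_\emptyset=\what B$. Put
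\begin{gather*}
g_J=\langle B_J,Y_J\rangle,\qquad h_d=\sum_{|J|=d}g_J,\qquad y^2=\sum_{|J|\ge2}\|Y_J\|_{\F}^2,\\
a_\ell^2=\|Y_{\{\ell\}}\|_{\F}^2=\tr(X_\ell\Lambda_\ell X_\ell^{\HH}),\qquad a^2=\sum_\ell a_\ell^2,\qquad
s_\ell=\|X_\ell\|_{\F}^2,\qquad s=\sum_\ell s_\ell,\\
\rho_\ell=\|B_{\{\ell\}}\|_{\F}=\|(I-P_\ell P_\ell^{\HH})C_\ell\|_{\F},\qquad r_1^2=\sum_\ell\rho_\ell^2,\qquad r_2^2=r^2-r_1^2,
\end{gather*}
with $y,a_\ell,a,r_1,r_2\ge0$. Unfolding in mode $\ell$ shows that
\begin{equation}\label{eq:g1}
g_{\{\ell\}}=\langle C_\ell,X_\ell P_\ell^{\HH}C_\ell\rangle=\langle G_\ell,X_\ell\rangle .
\end{equation}

\begin{lemma}\label{lm:move}
Let $P_\ell^+$ be an orthonormal basis matrix of $\cR(P_\ell+X_\ell)$ for each $\ell$. Then $|h_1|\le r_1a$ and
\begin{subequations}
\begin{align}
f^+-f&\ge2\RE\sum_{d\ge1}h_d-a^2-y^2 \label{eq:move-a}\\
     &\ge2\RE h_1-a^2-2r_2y-y^2. \label{eq:move-b}
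\end{align}
\end{subequations}
Moreover, for every $q$ satisfying \eqref{eq:q},
\begin{equation}\label{eq:y}
y^2\le\frac q{1-q}\,a^2 .
\end{equation}
\end{lemma}

\begin{proof}
The tensor $Y=\sum_JY_J=T\times_1(P_1+X_1)\cdots\times_m(P_m+X_m)$ lies in the tensor product of the new subspaces, and $\what B^+$ is the point of that space nearest to $B$. Hence
$$
f^+\ge\|B\|_{\F}^2-\|B-Y\|_{\F}^2=2\RE\langle B,Y\rangle-\|Y\|_{\F}^2 .
$$
Since $\langle B,Y\rangle=f+\sum_{d\ge1}h_d$ and $\|Y\|_{\F}^2=f+a^2+y^2$, this is \eqref{eq:move-a}. The Cauchy--Schwarz inequality gives $|h_1|\le r_1a$ and $|\sum_{d\ge2}h_d|\le r_2y$, whence \eqref{eq:move-b}.

Multiplying $P_\ell$ and $X_\ell$ on the right by the same unitary matrix changes no $Y_J$. So we may assume that $X_\ell^{\HH}X_\ell$ is diagonal, with diagonal entries $x_{\ell,i}\in[0,s_\ell]$. Then
$$
\|Y_J\|_{\F}^2=\sum_{i_1,\ldots,i_m}|T_{(i_1\cdots i_m)}|^2\prod_{\ell\in J}x_{\ell,i_\ell},
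$$
and \eqref{eq:y} follows by applying Lemma~\ref{lm:sym} to each $(x_{1,i_1},\ldots,x_{m,i_m})$.
\end{proof}

In \eqref{eq:move-b}, the gain $h_1$ draws on $r_1$ and the interaction between modes draws on $r_2$. Since $r_1^2+r_2^2=r^2$, a long step leaves little of the error available for the interaction. This is why constants dictated by infinitesimal steps will remain valid for all steps.

\section{Jacobi-Type Alternating Subspace Iteration}\label{sec:ASI}
\subsection{The algorithm}
Algorithm~\ref{alg:ASI} has a damping parameter $\epsilon$ and shifts $\alpha^{(j)}$. When all of them are zero, it is the Jacobi-type ASI mentioned in \cite{lwy}.

\begin{algorithm}[ht]
\caption{Jacobi-type ASI with damping and shifts.}\label{alg:ASI}
\begin{algorithmic}[1]
\REQUIRE tensor $B$, initial tuple $P^{(0)}$, $\epsilon\ge0$, and a rule for choosing $\alpha^{(j)}\ge0$;
\ENSURE a sequence of tuples $P^{(j)}$.
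\FOR{$j=0,1,\ldots$}
  \STATE evaluate $H_\ell^{(j)}P_\ell^{(j)}$ and $\Lambda_\ell^{(j)}$ at $P^{(j)}$, for all $\ell$;
  \STATE for all $\ell$, let $P_\ell^{(j+1)}$ be an orthonormal polar factor of $H_\ell^{(j)}P_\ell^{(j)}+P_\ell^{(j)}\big(\epsilon\Lambda_\ell^{(j)}+\alpha^{(j)}I\big)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $W_\ell=(1+\epsilon)\Lambda_\ell+\alpha I$, which will be positive definite in all our theorems. The matrix at Line~3 is
$$
P_\ell W_\ell+G_\ell=(P_\ell+X_\ell)W_\ell,\quad\mbox{where}\quad X_\ell=G_\ell W_\ell^{-1}.
$$
So Lemma~\ref{lm:move} applies with this $X$, and by \eqref{eq:g1},
\begin{equation}\label{eq:h1}
h_1=\sum_\ell\tr(G_\ell W_\ell^{-1}G_\ell^{\HH})=(1+\epsilon)a^2+\alpha s .
\end{equation}
The step is unchanged if $B$ is multiplied by a positive number and $\alpha$ by its square. We will use this to normalize.

\subsection{Convergence analysis}
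It suffices to show that each step gains a fixed fraction of $h_1$.

\begin{lemma}\label{lm:cvg}
In Algorithm~\ref{alg:ASI}, suppose that the shifts are bounded, that all $W_\ell^{(j)}\succ0$, and that every step satisfies $f^+-f\ge\gamma h_1$ with a fixed $\gamma>0$. Then
\begin{equation}\label{eq:concl}
f^{(0)}\le f^{(1)}\le\cdots\quad\mbox{and}\quad\sum_{j=0}^\infty\|G^{(j)}\|<\infty .
\end{equation}
In particular, every accumulation point is stationary. If also $\inf_{j,\ell}\lambda_{\min}(W_\ell^{(j)})>0$, then $P^{(j)}$ converges.
\end{lemma}

\begin{proof}
By \eqref{eq:h1}, $h_1\ge\|G\|^2/\big((1+\epsilon)\|B\|_{\F}^2+\alpha\big)$, so Lemma~\ref{lm:loj} gives \eqref{eq:concl}. Under the last assumption, Lemma~\ref{lm:polar} gives $\sum_j\|P_\ell^{(j+1)}-P_\ell^{(j)}\|_{\F}<\infty$.
\end{proof}

We begin with the unmodified iteration.

\begin{theorem}\label{thm:fit}
Let $\epsilon=0$ and $\alpha^{(j)}\equiv0$ in Algorithm~\ref{alg:ASI}. If
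$$
[r^{(0)}]^2<\frac m{3m-2}\,\tau^2,
$$
then \eqref{eq:concl} holds and the entire sequence $P^{(j)}$ converges to a stationary point.
\end{theorem}

\begin{proof}
Scale $B$ so that $\tau^2-[r^{(0)}]^2=1$. As $\frac m{3m-2}=\frac1{1+2\kappa}$, the hypothesis says that $\theta:=2\kappa[r^{(0)}]^2<1$. Consider a step from a point with $r\le r^{(0)}$. By Lemma~\ref{lm:core}, $\Lambda_\ell\succeq I$ and so $s\le a^2$. Also $a^2=h_1\le r_1a$, so $a\le r_1$. Put
$$
q=\frac{\kappa a^2}2\le\frac\theta4,\qquad \phi^2=\frac q{1-q}\le\frac13 .
$$
Then $y\le a\phi$ by \eqref{eq:y}, and $r_2^2\le r^2-a^2\le(\theta-4q)/(2\kappa)\le\theta(1-4q)/(2\kappa)$. Since $(1-q)(1-4q)\le(1-2q)^2$,
$$
(2r_2\phi)^2\le\theta a^2\,\frac{1-4q}{1-q}\le\theta a^2\Big(\frac{1-2q}{1-q}\Big)^2=\theta a^2(1-\phi^2)^2 .
$$
Therefore \eqref{eq:move-b} gives
$$
f^+-f\ge(1-\phi^2)a^2-2r_2a\phi\ge(1-\sqrt\theta)(1-\phi^2)a^2\ge\tfrac23(1-\sqrt\theta)\,h_1 .
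$$
In particular $r^+\le r$, so by induction these estimates hold at every step. Lemma~\ref{lm:cvg} applies, with $W_\ell=\Lambda_\ell\succeq I$.
\end{proof}

The next theorem assumes nothing about $B$ or the initial guess. Its shift costs essentially nothing to evaluate, because $r^2=\|B\|_{\F}^2-\tr(\Lambda_1)$. If some $r^{(j)}=0$, then an exact decomposition has been found and we stop. We exclude this trivial case whenever the shift is a positive multiple of $r^2$.

\begin{theorem}\label{thm:shift}
Let $\epsilon=0$ and $\alpha^{(j)}=c\,[r^{(j)}]^2$ in Algorithm~\ref{alg:ASI}. The following statements hold for every $B$ and every $P^{(0)}$.
\begin{enumerate}[{\rm (a)}]
\item If $c\ge\frac{m-1}{4m}$, then $f^{(j)}$ is nondecreasing.
\item If $c>\frac{m-1}{4m}$, then \eqref{eq:concl} holds, and either $\what B^{(j)}\to B$ or the entire sequence $P^{(j)}$ converges to a stationary point. In both cases $\what B^{(j)}$ converges.
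\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta=\kappa/(4c)\le1$. We claim that each step satisfies
\begin{equation}\label{eq:gain-shift}
f^+-f\ge(1-\sqrt\theta)(1-\theta)\,h_1 .
\end{equation}
Scale so that $\alpha=1$ in this step. Then $r^2=4\theta/\kappa$ and $h_1=a^2+s\le r_1a$. If $a=0$, then $s=0$ and there is nothing to prove. Otherwise $r_1\ge a+s/a\ge2\sqrt s$. Put
$$
q=\frac{\kappa s}2\le\frac{\kappa r^2}8=\frac\theta2,\qquad\phi^2=\frac q{1-q}\le\theta .
$$
Again $y\le a\phi$, and now $r_2^2\le r^2-4s=\frac4\kappa(\theta-2q)\le\frac{4\theta}\kappa(1-2q)$. Hence
$$
(r_2\phi)^2\le\frac{4\theta q}\kappa\cdot\frac{1-2q}{1-q}=2s\,\theta(1-\phi^2).
$$
By the arithmetic-geometric mean inequality, $2r_2a\phi\le\sqrt\theta\,[(1-\phi^2)a^2+2s]$. Inserting this in \eqref{eq:move-b}, we get
$$
f^+-f\ge(1-\phi^2)a^2+2s-2r_2a\phi\ge(1-\sqrt\theta)\big[(1-\phi^2)a^2+2s\big],
$$
which implies \eqref{eq:gain-shift} and item (a).

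In item (b) we have $\theta<1$, so Lemma~\ref{lm:cvg} gives \eqref{eq:concl}. The nonincreasing sequence $r^{(j)}$ either tends to $0$ or is bounded away from $0$. In the second case so are the shifts, and the last part of Lemma~\ref{lm:cvg} applies.
\end{proof}

\begin{remark}
For $c=1/2$ we have $\theta\le1/2$ and $W_\ell\preceq\|B\|_{\F}^2I$. Summing \eqref{eq:gain-shift} then gives
$$
\min_{0\le j<N}\|G^{(j)}\|^2\le\frac{7\,\|B\|_{\F}^2\,[r^{(0)}]^2}N ,
$$
whatever the order, the dimensions, and the ranks.
\end{remark}

\subsection{Complex versus real tensors}
For noisy data $r^2$ stays large, and the shift of Theorem~\ref{thm:shift} may slow the iteration considerably. We now show that, with damping, only the removable part $f_*-f=r^2-\min r^2$ of the squared error matters.

The idea is that a large loss in one direction would imply a large gain in another, and no gain can exceed $f_*-f$. Over $\bbC$ the other directions are the multiples $zX$, $z\in\bbC$. This is a finite version of the classical fact that the principal curvatures of a complex submanifold come in opposite pairs \cite{anfr}. Over $\bbR$ we use sign changes instead.

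\begin{theorem}\label{thm:gap}
Consider the following two cases:
\begin{enumerate}[{\rm (a)}]
\item $\bbF=\bbC$, $0<\epsilon\le1$, and $K=72/\epsilon$;
\item $\bbF=\bbR$, $\epsilon>\frac{m-2}2$, and $K$ is large enough, depending only on $m$ and $\epsilon$.
\end{enumerate}
In either case, let the shifts in Algorithm~\ref{alg:ASI} be positive and bounded, with
$$
\alpha^{(j)}\ge K\,(f_*-f^{(j)}).
$$
Then \eqref{eq:concl} holds for every $B$ and every $P^{(0)}$, and either $f^{(j)}\to f_*$ or the entire sequence $P^{(j)}$ converges to a stationary point.
\end{theorem}

\begin{proof}
If $f^{(j)}$ is nondecreasing and does not tend to $f_*$, then the shifts are bounded away from $0$. By Lemma~\ref{lm:cvg}, it therefore suffices to prove $f^+-f\ge\gamma h_1$ with a fixed $\gamma>0$. We may assume $X\ne0$. Write $\delta=f_*-f$ and $b=\sqrt s$.

(a) Let $0<t\le1/b$ and $z=te^{{\rm i}\varphi}$. Apply \eqref{eq:move-a} and \eqref{eq:y} to $zX$, with $q=t^2s/2$. As the objective never exceeds $f_*$,
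\begin{equation}\label{eq:trig}
\delta+t^2(1+t^2s)a^2-2\RE\sum_{d\ge1}h_dt^de^{{\rm i}d\varphi}\ge0\quad\mbox{for all $\varphi$}.
\end{equation}
The Fourier coefficients of a nonnegative function are bounded by its mean, as in Carath\'eodory's lemma. Thus
\begin{equation}\label{eq:cara}
|h_d|\,t^d\le\delta+2t^2a^2\quad\mbox{for $d\ge1$ and $0<t\le1/b$}.
\end{equation}

We first bound the step. Take $d=1$ and $t=\min\{1/4,1/b\}$. Since $a^2\le h_1$, we obtain $h_1t\le2\delta$. If $b>4$, this would give $\alpha b\le h_1/b\le2\delta$, which is impossible. Hence $t=1/4$ and $h_1\le8\delta$. By \eqref{eq:h1},
\begin{equation}\label{eq:small}
a^2\le8\delta,\qquad s\le8\delta/\alpha\le1/9 .
\end{equation}

Next we bound the terms of degree at least $3$. With $t=1/b$, \eqref{eq:cara} reads
\begin{equation}\label{eq:tail}
|h_d|\le(\delta s+2a^2)\,b^{d-2}.
\end{equation}
Using $b\le1/3$ and $a\le\sqrt{8\delta}$, we find
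\begin{equation}\label{eq:h3}
2\sum_{d\ge3}|h_d|\le3b(\delta s+2a^2)\le\delta s+6a\sqrt{8\delta s}\le\epsilon a^2+\frac{73\,\delta s}\epsilon .
\end{equation}

For $h_2$ a finer estimate is needed. Choose $t$ with $t^2s=v:=\epsilon/8$, and $\varphi$ with $h_2e^{2{\rm i}\varphi}=|h_2|$. Averaging \eqref{eq:trig} at $\varphi$ and $\varphi+\pi$ removes the odd degrees. Divide by $t^2$ and use \eqref{eq:tail} for $d=4,6,\ldots$ to get
\begin{equation}\label{eq:h2}
2|h_2|\le\frac{\delta s}v+(1+v)a^2+\frac{2v}{1-v}(\delta s+2a^2)\le(1+0.7\epsilon)a^2+\frac{9\,\delta s}\epsilon,
\end{equation}
where we used $2v/(1-v)\le2\epsilon/7$ and $\frac18+\frac47<0.7$.

Finally, $y^2\le a^2s\le8\delta s$ by \eqref{eq:y} and \eqref{eq:small}. Inserting this, \eqref{eq:h1}, \eqref{eq:h3}, and \eqref{eq:h2} in \eqref{eq:move-a} gives
\begin{equation}\label{eq:gain-gap}
f^+-f\ge0.3\,\epsilon a^2+2\alpha s-\frac{90\,\delta s}\epsilon\ge0.3\,\epsilon a^2+0.75\,\alpha s\ge0.15\,\epsilon\,h_1 .
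\end{equation}

(b) Let $K\ge2m$, $J\ne\emptyset$, and $0<t\le1/b$. Apply \eqref{eq:move-a} and \eqref{eq:y} to the tuple with entries $\zeta_\ell tX_\ell$ for $\ell\in J$, where $\zeta_\ell=\pm1$, and $0$ for $\ell\notin J$. As in \eqref{eq:trig},
$$
\delta+t^2(1+t^2s)\sum_{\ell\in J}a_\ell^2-2\sum_{\emptyset\ne J'\subseteq J}g_{J'}\,t^{|J'|}\prod_{\ell\in J'}\zeta_\ell\ge0 .
$$
The coefficient of $\prod_{\ell\in J}\zeta_\ell$ in this nonnegative function of the signs is bounded by its mean, so
\begin{equation}\label{eq:walsh}
2|g_J|\,t^{|J|}\le\delta+t^2(1+t^2s)\sum_{\ell\in J}a_\ell^2 .
\end{equation}
Summing over $|J|=1$ with $t=\min\{1/2,1/b\}$ gives $h_1t\le m\delta$. If $b>2$, then $\alpha b\le m\delta$, which is impossible. So $h_1\le2m\delta$ and $s\le2m/K\le1$.

Now sum \eqref{eq:walsh} over $|J|=2$ with $t^2s=v\in(0,1]$, and over $|J|\ge3$ with $t=1/b$:
$$
2|h_2|\le\frac{m^2\delta s}v+(m-1)(1+v)a^2,\qquad
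2\sum_{d\ge3}|h_d|\le2^m(\delta s+2ba^2).
$$
Together with $y^2\le a^2s$, \eqref{eq:move-a} yields
$$
f^+-f\ge2h_1-\big[m+(m-1)v+2^{m+1}b+s\big]a^2-\big[m^2/v+2^m\big]\delta s .
$$
Let $\gamma=1-\frac m{2(1+\epsilon)}\in(0,1)$, so that $(2-\gamma)(1+\epsilon)=1+\epsilon+m/2>m$. Choose $v$ small and then $K$ large, in terms of $m$ and $\epsilon$ only, so that the first bracket is at most $(2-\gamma)(1+\epsilon)$ and the second is at most $K$. Then
$$
f^+-f\ge2h_1-(2-\gamma)(1+\epsilon)a^2-\alpha s\ge\gamma h_1,
$$
as required.
\end{proof}

\begin{remark}
The value $f_*$ need not be known. In case (a), start each step from a positive trial shift and double it until $f^+-f\ge0.15\,\epsilon h_1$. By \eqref{eq:gain-gap}, the accepted shift is at most the larger of the trial value and $144(f_*-f)/\epsilon$. If the trial values are bounded, Lemma~\ref{lm:cvg} gives \eqref{eq:concl}.
\end{remark}

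\section{Jacobi-Type Higher-order Orthogonal Iteration}\label{sec:HOOI}
\subsection{The algorithm}
HOOI uses a dominant eigenspace in place of one step of subspace iteration. Adding a multiple of $I$ would not change that eigenspace, so Algorithm~\ref{alg:HOOI} applies the shift to the current subspace only. This is the level shift known from self-consistent-field iterations.

\begin{algorithm}[ht]
\caption{Jacobi-type HOOI with shifts.}\label{alg:HOOI}
\begin{algorithmic}[1]
\REQUIRE tensor $B$, initial tuple $P^{(0)}$, and a rule for choosing $\alpha^{(j)}\ge0$;
\ENSURE a sequence of tuples $P^{(j)}$.
\FOR{$j=0,1,\ldots$}
  \STATE evaluate $C_\ell^{(j)}$ at $P^{(j)}$, for all $\ell$;
  \STATE for all $\ell$, let $P_\ell^{(j+1)}$ consist of $k_\ell$ leading left singular vectors of $\big[C_\ell^{(j)},\ \sqrt{\alpha^{(j)}}\,P_\ell^{(j)}\big]$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
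For HOOI the identity \eqref{eq:h1} fails, and $h_1$ may be smaller than $a^2+\alpha s$. Our bound on the deficit is largest when the step is concentrated in one mode, and in that case the interaction $y$ is small. The next lemma balances the two effects.

\begin{lemma}\label{lm:HOOI}
In a step of Algorithm~\ref{alg:HOOI}, suppose that $\Lambda_\ell+\alpha I\succeq\sigma^2I$ for all $\ell$ and $2r^2\le\theta\sigma^2$, where $\sigma>0$ and $\theta<1$. Then
$$
f^+-f\ge\frac{(1-\theta)\,\|G\|^2}{8(\|B\|_{\F}^2+\alpha)},\qquad
\big\|\sin\Theta(\cR(P_\ell^+),\cR(P_\ell))\big\|_{\F}\le\frac{2\|G\|}{\sigma^2}.
$$
\end{lemma}

\begin{proof}
Scale so that $\sigma=1$. Fix $\ell$ and write
$$
\wtd C:=[C_\ell,\sqrt\alpha P_\ell]=P_\ell\wtd T+R,\quad\mbox{where}\quad\wtd T=P_\ell^{\HH}\wtd C .
$$
Then $\wtd T\wtd T^{\HH}=\Lambda_\ell+\alpha I\succeq I$, $\|R\|_{\F}=\rho_\ell$, and $R\wtd T^{\HH}=G_\ell$. By interlacing, $\sigma_{k_\ell}(\wtd C)\ge1$, and so $\wtd C\wtd C^{\HH}\succeq P_\ell^+[P_\ell^+]^{\HH}$. Taking the inner product with $I-P_\ell P_\ell^{\HH}$ shows that the angles between the old and new subspaces satisfy $\|\sin\Theta\|_{\F}^2\le\rho_\ell^2<1/2$. Consequently
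$$
\cR(P_\ell^+)=\cR(P_\ell+X_\ell)\quad\mbox{with}\quad P_\ell^{\HH}X_\ell=0,\quad s_\ell=\|\tan\Theta\|_{\F}^2<1 .
$$
Put $\tilde a_\ell^2=\|X_\ell\wtd T\|_{\F}^2=a_\ell^2+\alpha s_\ell$, and note that $s_\ell\le\tilde a_\ell^2$.

Write the truncated SVD of $\wtd C$ as $(P_\ell+X_\ell)Z$, and let $\Delta=Z-\wtd T$ and $S=R-X_\ell Z$. The discarded part is $S-P_\ell\Delta$. Its columns are orthogonal to those of $P_\ell+X_\ell$, and its rows are orthogonal to those of $Z$. Since $P_\ell^{\HH}S=0$, this means
$$
\Delta=X_\ell^{\HH}S,\qquad SZ^{\HH}=0,\qquad\Delta Z^{\HH}=0 .
$$
Using $g_{\{\ell\}}=\langle R,X_\ell\wtd T\rangle$, we deduce
\begin{gather*}
\rho_\ell^2=\|X_\ell Z\|_{\F}^2+\|S\|_{\F}^2,\qquad
\tilde a_\ell^2=\|X_\ell Z\|_{\F}^2+\|X_\ell\Delta\|_{\F}^2,\\
g_{\{\ell\}}=\|X_\ell Z\|_{\F}^2-\|\Delta\|_{\F}^2,\qquad
G_\ell=X_\ell ZZ^{\HH}-S\Delta^{\HH}.
\end{gather*}
The first three identities give $\rho_\ell^2-\tilde a_\ell^2\ge(1-s_\ell^2)\|S\|_{\F}^2\ge0$ and $\tilde a_\ell^2-g_{\{\ell\}}\le s_\ell(1+s_\ell)\|S\|_{\F}^2$. Therefore
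\begin{equation}\label{eq:deficit}
\tilde a_\ell^2-g_{\{\ell\}}\le\frac{s_\ell}{1-s_\ell}\,(\rho_\ell^2-\tilde a_\ell^2).
\end{equation}
In the fourth identity, $\|X_\ell Z\|_{\F}\le\tilde a_\ell$ and $\|\Delta\|_{\F}\le\sqrt{s_\ell}\,\rho_\ell\le\tilde a_\ell$, while $\|Z\|_2$ and $\|S\|_2$ are at most $\|\wtd C\|_2$. Therefore
\begin{equation}\label{eq:Ga}
\|G_\ell\|_{\F}^2\le4(\|B\|_{\F}^2+\alpha)\,\tilde a_\ell^2 .
\end{equation}

We now combine the modes. Let $\tilde a^2=\sum_\ell\tilde a_\ell^2$, so that $s\le\tilde a^2\le r_1^2<1/2$. If $s=0$, then $\|G\|=0$ by \eqref{eq:Ga} and we are done. Otherwise put
$$
p=\max\{s/2,\ \max\nolimits_\ell s_\ell\},\qquad q=s-p\le p,\qquad t=\frac p{1-p}.
$$
This $q$ satisfies \eqref{eq:q}, so $y^2\le\tilde a^2q/(1-p)$. By \eqref{eq:deficit}, $h_1\ge\tilde a^2-t(r^2-r_2^2-\tilde a^2)$. We also have $2r^2\le\theta\le\theta\tilde a^2/s$ and $1+\frac1{2t}=\frac{1+p}{2p}\le\frac{1+p}s$. Hence
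\begin{align}
2h_1-\tilde a^2-2r_2y-y^2
&\ge(1+2t)\tilde a^2-2tr^2+(2tr_2^2-2r_2y)-y^2\nonumber\\
&\ge(1+2t)\tilde a^2-2tr^2-\Big(1+\frac1{2t}\Big)y^2\nonumber\\
&\ge\frac{\tilde a^2}{1-p}\Big[1+p-\frac{\theta p}s-\frac{(1+p)q}s\Big]\nonumber\\
&=\frac{p\,(1+p-\theta)}{s\,(1-p)}\,\tilde a^2\ \ge\ \frac{1-\theta}2\,\tilde a^2 .\label{eq:gain-HOOI}
\end{align}
As $a\le\tilde a$, the first assertion follows from \eqref{eq:move-b}, \eqref{eq:Ga}, and \eqref{eq:gain-HOOI}. Moreover, \eqref{eq:gain-HOOI} and \eqref{eq:g1} imply $s\le\tilde a^2\le2h_1\le2\|G\|\sqrt s$. So $\sqrt{s_\ell}\le2\|G\|$, which gives the second assertion.
\end{proof}

\begin{theorem}\label{thm:HOOI}
Let $P^{(j)}$ be generated by Algorithm~\ref{alg:HOOI}.
\begin{enumerate}[{\rm (a)}]
\item If $\alpha^{(j)}\equiv0$ and $[r^{(0)}]^2<\frac13\tau^2$, then \eqref{eq:concl} holds and the subspaces $\cR(P_\ell^{(j)})$ converge to those of a stationary point.
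\item If $\alpha^{(j)}=c\,[r^{(j)}]^2$ with $c>2$, then \eqref{eq:concl} holds for every $B$ and every $P^{(0)}$, and either $\what B^{(j)}\to B$ or the subspaces converge to those of a stationary point.
\end{enumerate}
\end{theorem}

\begin{proof}
In item (a), Lemma~\ref{lm:core} and induction show that Lemma~\ref{lm:HOOI} applies at every step, with $\sigma^2=\tau^2-[r^{(0)}]^2$ and $\theta=2[r^{(0)}]^2/\sigma^2<1$. In item (b) it applies with $\sigma^2=\alpha^{(j)}$ and $\theta=2/c$. In both cases Lemma~\ref{lm:loj} gives \eqref{eq:concl}. Unless we are in item (b) with $r^{(j)}\to0$, the values of $\sigma$ are bounded away from $0$. The distances between consecutive subspaces are then summable, so the subspaces converge. The limit is stationary because $\|G\|$ is a continuous function of the subspaces.
\end{proof}

\section{Examples of Cycling}\label{sec:egs}
We say that an iteration {\em cycles\/} if its subspaces alternate between those of two different nonstationary points.

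\begin{theorem}\label{thm:sharp}
Let $m\ge2$, and let $n_\ell=2$ and $k_\ell=1$ for all $\ell$. In each of the following situations, there are a real tensor and a real initial guess with the stated behavior.
\begin{enumerate}[{\rm (a)}]
\item Given $\nu>\frac m{3m-2}$, we have $[r^{(0)}]^2<\nu\tau^2$, and Algorithms~\ref{alg:ASI} and~\ref{alg:HOOI} without damping or shifts both cycle.
\item Given $0\le c<\frac{m-1}{4m}$, Algorithm~\ref{alg:ASI} with $\epsilon=0$ and $\alpha^{(j)}=c\,[r^{(j)}]^2$ cycles.
\item Given $\bbF=\bbR$, $0\le\epsilon<\frac{m-2}2$, and $K>0$, Algorithm~\ref{alg:ASI} with $\alpha^{(j)}=K(f_*-f^{(j)})$ cycles.
\end{enumerate}
Items {\rm (a)} and {\rm (b)} hold for both fields.
\end{theorem}

\begin{proof}
Let an entry of $B$ equal $\beta_d$ if exactly $d$ of its subscripts are $2$. In all three examples $\beta_0=1$, $\beta_2=-\lambda$, and $\beta_d=0$ for odd $d$, where $\lambda$ is a parameter in a bounded interval. Let every $P_\ell$ be $u(x):=[1,x]^{\T}/\sqrt{1+x^2}$ with $x$ real and small. Then, for every $\ell$,
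$$
C_\ell=(1+x^2)^{-(m-1)/2}
\begin{bmatrix}\sum_d\binom{m-1}d\beta_d\,x^d\\[3pt] \sum_d\binom{m-1}d\beta_{d+1}x^d\end{bmatrix}
=\begin{bmatrix}1+O(x^2)\\ -(m-1)\lambda x+O(x^3)\end{bmatrix},
$$
and $T=u(x)^{\T}C_\ell=1+O(x^2)$ is even in $x$. In each example the shift is analytic in $(x,\lambda)$ and even in $x$. Denote its value at $x=0$ by $\alpha_0(\lambda)$.

Algorithm~\ref{alg:ASI} normalizes the vector $TC_\ell+(\epsilon T^2+\alpha)u(x)$, whose first entry is positive and even in $x$ and whose second entry is odd. So every new factor is $u(x\,\psi(x,\lambda))$, where $\psi$ is continuous, even in $x$, and
$$
\psi(0,\lambda)=\frac{\epsilon+\alpha_0(\lambda)-(m-1)\lambda}{1+\epsilon+\alpha_0(\lambda)} .
$$
If $x\ne0$ and $\psi(x,\lambda)=-1$, the iterates alternate between $u(x)$ and $u(-x)$. Neither point is stationary, since a stationary point with all $W_\ell\succ0$ is fixed. Now $\psi(0,0)\ge0$, while $\psi(0,\lambda_1)<-1$ whenever
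\begin{equation}\label{eq:flip}
(m-1)\lambda_1>1+2\epsilon+2\alpha_0(\lambda_1).
\end{equation}
By the intermediate value theorem, \eqref{eq:flip} yields a cycle for every small $x\ne0$ and some $\lambda\in(0,\lambda_1)$.

For item (a), let $\beta_d=0$ for $d>2$. The two algorithms produce the same subspaces $\cR(C_\ell)$, and
$$
\psi(x,\lambda)=\frac{-(m-1)\lambda}{1-\binom{m-1}2\lambda x^2}=-1
\quad\mbox{for}\quad\lambda=\frac1{m-1+\binom{m-1}2x^2}.
$$
As $x\to0$, we have $f\to1$ and $\tau^2=\|B\|_{\F}^2=1+\binom m2\lambda^2\to\frac{3m-2}{2(m-1)}$. Hence $r^2/\tau^2\to\frac m{3m-2}<\nu$.

For item (b), again let $\beta_d=0$ for $d>2$, so that $\alpha_0(\lambda)=c\binom m2\lambda^2$. With $\lambda_1=2/(m-1)$, condition \eqref{eq:flip} reads $2>1+4c/\kappa$, which is the hypothesis.

For item (c), let $\beta_d=\lambda\cos(d\pi/2)$ for $d\ge1$, with $0\le\lambda\le1$. At arbitrary real unit vectors $P_\ell=[\cos\varphi_\ell,\sin\varphi_\ell]^{\T}$, the core is
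$$
T=\lambda\cos(\varphi_1+\cdots+\varphi_m)+(1-\lambda)\cos\varphi_1\cdots\cos\varphi_m .
$$
Thus $f_*=1$ over $\bbR$, and $\alpha_0\equiv0$. With $\lambda_1=1$, condition \eqref{eq:flip} reads $\epsilon<\frac{m-2}2$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclu}
For Jacobi-type ASI we have found the critical fit $\frac m{3m-2}$, the critical shift coefficient $\frac{m-1}{4m}$, and the critical real damping $\frac{m-2}2$. For three modes they are $3/7$, $1/6$, and $1/2$. Over $\bbC$, an arbitrarily small damping suffices in every order. So the two fields, which the Gauss-Seidel-type analysis of \cite{lwy} treats alike, behave differently when the factors move together.

These are worst-case results, and they concern stationary points rather than global maximizers. The unshifted iterations may converge well outside the range of Theorems~\ref{thm:fit} and~\ref{thm:HOOI}(a), and we do not claim to explain the particular noise level reported in \cite{lwy} for random tensors. We have not settled convergence exactly at the critical values. For HOOI with a fixed $m$, we have shown only that the best fit constant lies between $\frac13$ and $\frac m{3m-2}$. The constant $2$ in Theorem~\ref{thm:HOOI}(b) and the constant $72$ in Theorem~\ref{thm:gap}(a) are not claimed to be optimal.

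\end{document}
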